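\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sh}[1]{\mathscr{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Sum Degrees of Freedom of Almost Every $K$-User Line-of-Sight Y-Channel with a Uniform Linear Array at the Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$-user MIMO Y-channel is considered, in which every user sends a private message to every other user through an $N$-antenna relay. For single-antenna line-of-sight users and a uniform linear array with $N\leq K$ antennas, the sum degrees of freedom (DoF) are shown to equal $2NK(K-1)/(K(K-1)+N(N-1))$ for almost all angles. More generally, the genie-aided bound of Liu and Tao is achieved on such an array, for almost all angles, if each user has $M$ antennas and $M$ paths and $M$ divides $N$. The scheme moves the channel along an algebraic curve and places the data of each pair of users at the points where their signatures collide. For almost all unstructured channels with fixed $M$ and $N\geq\max\{3,M\}$, it achieves $2N-O(K^{-1-1/(N-1)})$ DoF. The exact DoF of unstructured channels remain open.
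\end{abstract}

\section{Introduction}
A relay can serve two opposite messages with one signal dimension if it observes their sum. The Y-channel \cite{LeeLimChun} extends this situation to several users, each having a private message for each of the others. With three users, the capacity region of the linear shift deterministic model was found in \cite{CS11} and was used in \cite{CS13} to approximate the Gaussian capacity region. There, the cut-set bounds are not sufficient, while genie-aided bounds are tight.

Whether genie-aided bounds stay tight with more users and more antennas has been studied in terms of degrees of freedom (DoF). Let there be $K$ users with $M$ antennas each, and a relay with $N$ antennas. For generic channel matrices, the cases $K=3$ and $K=4$ were treated in \cite{LeeLimChun,COS} and \cite{Wang}, and larger $K$ in \cite{LeeLeeLee,WangYuan,LT1,LT2}. For $N=\beta M$ with an integer $\beta\leq K$, Liu and Tao \cite{LT1,LT2} bounded the sum DoF by
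\begin{align}
\label{dstar}
d^\star=\frac{2NK(K-1)}{K(K-1)+\beta(\beta-1)}.
\end{align}
They achieved this value for $\beta\leq2$ and for $\beta\geq K-2$. The range $3\leq\beta\leq K-3$ was left open. The difficulty is that for $N\geq 2M$, the signal spaces of two users do not intersect at the relay. The resulting gap is large: the DoF achieved in \cite{WangYuan,LT1,LT2} never exceed $N+2M$, whereas $d^\star$ tends to $2N$ as $K$ grows.

In this paper, we close this gap for a relay with a uniform linear array. If every user reaches the array over $M$ paths, then for almost all angles the sum DoF equal $d^\star$, for every $K\geq3$ and every integer $1\leq\beta\leq K$ (Theorem \ref{Main}). The channel is constant, and the converse allows adaptive encoders. For single-antenna line-of-sight users, this covers all $N\leq K$, and $N>K$ is trivial. For instance, $20$ such users and $8$ relay antennas have $6080/436\approx13.9$ DoF, although no two signatures are aligned.

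We also treat unstructured channels, where we do not reach \eqref{dstar}. For fixed $M$ and $N\geq\max\{3,M\}$, we show that almost every channel is within $O(K^{-1-1/(N-1)})$ of $2N$ DoF (Theorem \ref{Generic}). By the multi-pair bound \cite[Theorem 2]{LT2}, time sharing between pairings of the users loses at least order $1/K$ when $N\geq2M$. It is therefore strictly suboptimal in this case for large $K$.

Our scheme builds on several known ideas. Polynomials in the channel parameters are used as signal directions, as in asymptotic and real interference alignment \cite{CJ,MOMK} and in compute-and-forward \cite{NW}. Placing desired symbols on poles and interference on polynomial terms is the principle of cross subspace alignment \cite{JSJ}. The new step is to let the channel itself vary along a curve, and to put the poles where two users collide. All $\binom K2$ pairs then share one interference space. For the linear array, its dimension is exactly what the genie-aided bound requires.

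Section \ref{Model} defines the channel, and Section \ref{Upper} contains the converse. The transmit strategy and the two main theorems are in Section \ref{Ach}, followed by a summary in Section \ref{Summary}. Channel vectors and matrices are set in bold face and sheaves in script letters. We write $\iota=\sqrt{-1}$ and $\Bbbk=\QQ(\iota)$.

\section{System Model}
\label{Model}
There are $K\geq3$ users and no direct links. All nodes are full-duplex and have average power at most $P$. At time $t$, the relay and user $i$ receive
\begin{align*}
\vec{y}_{rt}=\sum_{i=1}^K\mat{H}_i\vec{x}_{it}+\vec{z}_{rt},\qquad
\vec{y}_{it}=\mat{G}_i^T\vec{x}_{rt}+\vec{z}_{it}.
\end{align*}
The matrices $\mat{H}_i,\mat{G}_i\in\CC^{N\times M}$ are constant and known to all nodes. The noise vectors are independent and $\mathcal{CN}(0,\mat{I})$.

The messages $m_{ij}$, $i\neq j$, are independent and uniform with rates $R_{ij}$. The input $\vec{x}_{it}$ is a function of the messages of user $i$ and of $\vec{y}_i^{t-1}$, and $\vec{x}_{rt}$ is a function of $\vec{y}_r^{t-1}$. User $j$ decodes $(m_{ij})_{i\neq j}$ from $\vec{y}_j^n$ and its own messages.

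\begin{definition}
Let $C_\Sigma(P)$ be the supremum of the sum rates achievable with vanishing average error probability. The sum DoF are $d_\Sigma=\lim_{P\to\infty}C_\Sigma(P)/\log P$. Upper bounds on $d_\Sigma$ refer to the upper limit, and lower bounds to the lower limit.
\end{definition}

\subsection{The Y-channel with a uniform linear array}
A path with phase increment $\phi\in(-\pi,\pi)$ between adjacent relay antennas has the signature
\[
\vec{a}(\phi)=(1,e^{\iota\phi},\dots,e^{\iota(N-1)\phi})^T.
\]
We call $\phi$ the angle of the path. In the \emph{array Y-channel}, each user has $M$ paths:
\begin{align}
\label{Array}
\mat{H}_i=[\vec{a}(\phi_{i1}),\dots,\vec{a}(\phi_{iM})]\,\mat{B}_i.
\end{align}
Here $\mat{B}_i$ is any invertible $M\times M$ matrix, which accounts for the path gains and the user's antennas. The line-of-sight channel is the case $M=1$.

The matrices $\mat{G}_i$ have the same form, with their own angles and gains. ``Almost all angles'' means that the uplink tuple and the downlink tuple each avoid a fixed set of Lebesgue measure zero. Reciprocal channels are therefore included. If $N\geq KM$ and the angles are distinct, then zero-forcing and the cut-set bound give $d_\Sigma=KM$.

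\section{Upper bound}
\label{Upper}
The following bound is due to Liu and Tao \cite{LT1,LT2}. We include a proof, since we need it for structured channels and adaptive encoders.

\begin{theorem}
\label{OB}
Let $N=\beta M$ with an integer $1\leq\beta\leq K$. If any $\beta$ of the matrices $\mat{H}_i$ together form an invertible matrix, then $d_\Sigma\leq d^\star$.
\end{theorem}
\begin{proof}
Let $\mathcal{S}=\{K-\beta+1,\dots,K\}$ and $\mat{H}_{\mathcal S}=[\mat{H}_i]_{i\in\mathcal S}$. For a small fixed $\sigma>0$, write $\vec{z}_{rt}=\mat{H}_{\mathcal S}\tilde{\vec z}_t+\vec{z}_t'$ with independent Gaussian terms, where $\tilde{\vec z}_t=(\tilde{\vec z}_{it})_{i\in\mathcal S}\sim\mathcal{CN}(0,\sigma^2\mat{I})$.

Let the genie information $\Omega$ consist of $\vec{z}'^n$, all downlink noises, and the messages $m_{ij}$ with $i\notin\mathcal S$ and $j>i$. Denote the remaining messages by $m'$ and their sum rate by $R'$. The pair $O=(\vec{y}_r^n,\Omega)$ determines every $\vec{y}_j^n$. By Fano's inequality,
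\begin{align}
\label{Fano}
H\big((m_{ij})_{i\neq j}\mid O,(m_{jk})_{k\neq j}\big)=o(n).
\end{align}
Apply \eqref{Fano} successively for $j=1,\dots,K-\beta$. Each message of user $j$ is either in $\Omega$ or addressed to an earlier user. Hence $H(D|O)=o(n)$, where $D$ consists of all messages addressed to users outside $\mathcal S$.

Given $(O,D)$, only messages within $\mathcal S$ are unknown. The inputs of the users outside $\mathcal S$ are determined, and hence so is $\tilde{\vec y}_{it}=\vec{x}_{it}+\tilde{\vec z}_{it}$ for $i\in\mathcal S$. The conditional probability of the unknown messages is proportional to
\[
\prod_{i\in\mathcal S}\prod_{t=1}^n\exp\big(-\|\tilde{\vec y}_{it}-\vec{x}_{it}\|^2/\sigma^2\big).
\]
The $i$th factor involves only the messages of user $i$. Thus the messages of different users are conditionally independent, and \eqref{Fano} gives $H(m_{ij}|O,D)=o(n)$ for $i,j\in\mathcal S$. It follows that $H(m'|O)=o(n)$, and
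\begin{align*}
nR'-o(n)&\leq I(m';\vec{y}_r^n|\Omega)\\
&\leq\sum_{t=1}^n\big[h(\vec{y}_{rt}-\vec{z}'_t)-h(\mat{H}_{\mathcal S}\tilde{\vec z}_t)\big]\\
&\leq n\big(N\log P+O(1)\big).
\end{align*}
The same holds for every ordering of the users. A given message belongs to $m'$ for a fraction $\frac12+\frac{\beta(\beta-1)}{2K(K-1)}$ of the orderings. Averaging gives \eqref{dstar}.
\end{proof}

\section{Achievability}
\label{Ach}
We first illustrate the idea for $M=1$. After a change of basis, the signature of user $i$ is $(1,x_i,\dots,x_i^{N-1})^T$. Imagine that $x_i=a_i+b_i\tau$ moves with a parameter $\tau$. Users $i$ and $j$ collide at one value $\tau_{ij}$, where $x_i=x_j=x_{ij}$. Suppose that these values are distinct, and let user $i$ send its symbols $u_{ij}$ as $\sum_{j\neq i}u_{ij}/(\tau-\tau_{ij})$. Antenna $k\in\{0,\dots,N-1\}$ then receives
\begin{align*}
\sum_{i<j}\frac{(u_{ij}+u_{ji})\,x_{ij}^k}{\tau-\tau_{ij}}+p_k(\tau),
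\end{align*}
where $p_k$ is a polynomial of degree less than $k$.

The residues give the sums that the relay needs. The polynomials occupy only $\binom N2$ further dimensions, whatever $K$ is. If every channel use supplied $N$ new equations, then $K(K-1)$ symbols would need $\big(\binom K2+\binom N2\big)/N$ channel uses. This is the rate $d^\star$.

To turn this into a proof, we must explain why a constant channel can be treated as a moving one, and why all $N$ equations are useful. We proceed as follows.
\begin{itemize}
\item[A)] A deterministic scheme over a function field is converted into a Gaussian code.
\item[B)] Such a scheme is built from collisions, provided that certain sheaves are semistable.
\item[C)] Semistability is verified for the array.
\item[D)] The construction is applied to unstructured channels.
\end{itemize}

\subsection{From a deterministic scheme to a Gaussian code}
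A \emph{polynomial family} consists of $N\times M$ matrices $\mat{H}_i(\theta)$ with entries in $\Bbbk[\theta_1,\dots,\theta_r]$. We say that it \emph{achieves} $d$ if there is a null set in $\mathbb{R}^r$ such that, for all $\theta,\theta'$ outside it, the channel with uplink $\mat{H}_i(\theta)$ and downlink $\mat{G}_i=\mat{H}_i(\theta')$ has $d_\Sigma\geq d$.

Let $F\supseteq\CC$ be a field, and let $\xi_1,\dots,\xi_r\in F$ be algebraically independent over $\QQ$. We identify $\Bbbk(\theta)$ with $\Bbbk(\xi)\subseteq F$. For an $F$-vector space $W$, the matrix $\mat{H}_i=\mat{H}_i(\xi)$ maps $W^M$ to $W^N$.

\begin{definition}
Let $J,T$ be positive integers. A $(J,T)$-scheme has $J$ streams. Stream $c$ has a pair $\mathcal{P}_c$ of distinct users and precoders $v_{i,c}\in W^M$, $i\in\mathcal{P}_c$. All vectors $\mat{H}_iv_{i,c}$ lie in a finite-dimensional $\CC$-subspace $U\subseteq W^N$, which carries $\CC$-linear functionals $\pi_c$ with
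\begin{align}
\label{Align}
\pi_c(\mat{H}_iv_{i,c'})=1\{c=c'\},\qquad i\in\mathcal{P}_{c'}.
\end{align}
Moreover, for every $F$-subspace $V\subseteq F^N$,
\begin{align}
\label{Spread}
\dim_\CC\big(U\cap(V\otimes_FW)\big)\leq T\dim_FV.
\end{align}
\end{definition}

Condition \eqref{Align} says that the relay can extract the sum of the two symbols of each stream. Condition \eqref{Spread} says that no spatial direction is overloaded. We use two known results.

\emph{(F1) Non-commutative rank \cite{IQS,DM}.} Let $\mathcal{B}$ be a linear space of maps $X\to Y$ between finite-dimensional spaces over an infinite field. Suppose that $\dim\mathcal{B}X'\geq\dim X'$ for every subspace $X'\subseteq X$, where $\mathcal{B}X'$ is the span of all images. Then for some $b\geq1$, some $b\times b$ array with entries in $\mathcal B$ is an injective map $X^b\to Y^b$. This is usually stated for $\dim X=\dim Y$. The general case follows by adding coordinates to $X$ on which all maps are allowed.

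\emph{(F2) Diophantine approximation \cite{KM}.} Fix $L$ distinct monomials in $\theta$, including $1$. For almost every $\theta\in\mathbb{R}^r$ there is $\gamma>0$ such that every non-zero integer combination of them, with coefficients of magnitude at most $h$, has magnitude at least $\gamma h^{-L+1/2}$ at $\theta$.

\begin{lemma}
\label{Convert}
A polynomial family with a $(J,T)$-scheme achieves $2J/T$.
\end{lemma}
\begin{proof}
\emph{Step 1: Symbols in $\Bbbk$.} Fix a basis of $U$, and consider the finitely many complex numbers that occur as coordinates of the vectors $\mat{H}_iv_{i,c}$. Let $\Lambda_\ell$ be the $\Bbbk$-span of all monomials of degree at most $\ell$ in these numbers. Its dimension is eventually a polynomial in $\ell$, so $\dim\Lambda_{\ell+1}/\dim\Lambda_\ell\to1$.

Let $U_0\subseteq U$ be the $\Bbbk$-space of vectors with coordinates in $\Lambda_{\ell+1}$. Choose a basis of $\Lambda_\ell$ and dual $\Bbbk$-linear functionals $a^*:\CC\to\Bbbk$. Replace stream $c$ by one stream for each basis element $a$, with precoders $av_{i,c}$ and functional $a^*\circ\pi_c$. This gives $J_0=J\dim\Lambda_\ell$ streams that satisfy \eqref{Align} on $U_0$.

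A complex subspace of $U$ of dimension $q$ projects injectively onto some $q$ coordinates. Hence \eqref{Spread} gives, with $T_0=T\dim\Lambda_{\ell+1}$,
\begin{align}
\label{Spread0}
\dim_\Bbbk\big(U_0\cap(V\otimes_FW)\big)\leq T_0\dim_FV.
\end{align}

\emph{Step 2: Polynomial precoders.} The entries of the precoders and of the vectors in $U_0$ span a finite-dimensional $\Bbbk(\theta)$-space $W_0\subseteq W$. Let $E_n$ be the space of polynomials over $\Bbbk$ of degree at most $n$ in each $\theta_k$. Choose a basis $\{w_a\}$ of the dual of $W_0$. After clearing denominators, each $w_a$ maps all these entries into $E_{n_0}$ for some $n_0$. We take $n_0$ so large that $E_{n_0}$ also contains the entries of the $\mat{H}_i$.

Let $\mathcal{B}$ be the $\Bbbk$-space of maps $U_0\to E_{n+n_0}^N$ obtained by applying $\sum_ap_aw_a$ to every entry, where $p_a\in E_n$. Put $e=\dim E_n$. For a subspace $U'\subseteq U_0$, let $\rho$ be the rank over $\Bbbk(\theta)$ of the vectors $w_a(u)$, $u\in U'$, and let $V$ be their $F$-span. Then $U'\subseteq V\otimes_FW$, so $\dim U'\leq T_0\rho$ by \eqref{Spread0}. Multiplying $\rho$ independent vectors $w_a(u)$ by $E_n$ shows that
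\begin{align}
\label{Expand}
\dim\mathcal{B}U'\geq e\rho\geq(e/T_0)\dim U'.
\end{align}

Let $\mathcal{B}'$ consist of the $T_0\times e$ arrays over $\mathcal B$. For a subspace $X'\subseteq U_0^e$, let $U'$ be the sum of its $e$ projections. Then $\mathcal{B}'X'=(\mathcal{B}U')^{T_0}$. By \eqref{Expand}, this space has dimension at least $e\dim U'\geq\dim X'$. So (F1) gives an injective array over $\mathcal B$,
\[
\Phi:U_0^{be}\to(E_{n+n_0}^N)^{bT_0}.
\]
Its entries act entrywise by $\Bbbk(\theta)$-linear functionals. They can thus be applied to the precoders too, and they commute with the $\mat{H}_i$.

Take $be$ copies of all streams. Apply $\Phi$ to their precoders, and compose their functionals with a left inverse of $\Phi$. We obtain $beJ_0$ streams over $bT_0$ channel uses that satisfy \eqref{Align}, with precoders $\hat v_{i,c}\in(E_{n+n_0}^M)^{bT_0}$.

Let $\langle p\rangle$ be the coefficient of $(\theta_1\cdots\theta_r)^{n+n_0}$ in $p$. The pairing $\langle pq\rangle$ is non-degenerate on $E_{n+n_0}$. Hence the new functionals are represented by vectors $\hat q_c\in(E_{n+n_0}^N)^{bT_0}$. After scaling, the $\mat{H}_i$, $\hat v_{i,c}$ and $\hat q_c$ have Gaussian integer coefficients, and
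\begin{align}
\label{Bi}
\langle\hat q_c^T\,\mat{H}_i\,\hat v_{i,c'}\rangle=\alpha\,1\{c=c'\}
\end{align}
for a constant $\alpha\neq0$. Here $\mat{H}_i$ acts on each channel use.

\emph{Step 3: Transmission.} Let $L=\dim E_{n+2n_0}$ and $Q=\lfloor P^{1/(2L+2)}\rfloor$. The symbols $u_{i,c}$ are Gaussian integers with real and imaginary parts in $[-Q,Q]$. User $i$ sends $\sum_{c:\,i\in\mathcal P_c}u_{i,c}\hat v_{i,c}(\theta)$, multiplied by a small constant times $\sqrt P/Q$.

Up to this factor and noise, each relay antenna observes the value of a polynomial in $E_{n+2n_0}$ with Gaussian integer coefficients of size $O(Q)$. Apply (F2) to real and imaginary parts. Distinct polynomials give received points at distance at least a constant times $\sqrt PQ^{-L-1/2}$, which tends to infinity. So the relay recovers the vector $y$ of polynomials with error probability tending to zero. For $\mathcal{P}_c=\{i,j\}$, it obtains $s_c=u_{i,c}+u_{j,c}=\langle\hat q_c^Ty\rangle/\alpha$ by \eqref{Bi}. An estimate outside the possible range is replaced by zero.

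In the next block, the relay sends $\sum_cs_c\hat q_c(\theta')$ with the same kind of scaling. User $i$ likewise recovers the polynomial vector $y_i=\mat{H}_i^T\sum_cs_c\hat q_c$. By \eqref{Bi} again, $\langle\hat v_{i,c}^Ty_i\rangle=\alpha s_c$. User $i$ then subtracts its own symbol.

By Fano's inequality, independent random outer codes carry $(1-o(1))\log P/(L+1)$ bits per symbol. Therefore
\[
d_\Sigma\geq\frac{2J_0}{T_0}\cdot\frac{(n+1)^r}{(n+2n_0+1)^r+1}.
\]
Let $n\to\infty$ and then $\ell\to\infty$. Only countably many null sets have been excluded.
\end{proof}

\subsection{Bi-directional communication at collisions}
We now construct schemes. The slope of a torsion-free sheaf on a polarized variety is its degree divided by its rank. The sheaf is \emph{semistable} if no non-zero subsheaf has a larger slope. Two more known results are needed, both over $\CC$.

\emph{(F3) Restriction \cite{MR}, \cite[Theorem 7.2.1]{HL}.} Consider a smooth projective variety of dimension at least two and a very ample divisor $A$. A sheaf that is semistable with respect to $A$ stays semistable on a general member of $|aA|$, for all large $a$.

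\emph{(F4) Vanishing \cite{Faltings,Seshadri}.} For every semistable vector bundle $\sh E$ on a smooth projective curve, there is a non-zero vector bundle $\sh L$ with $H^0(\sh E\otimes\sh L)=H^1(\sh E\otimes\sh L)=0$.

\begin{definition}
A collision model of a polynomial family consists of the following.
\begin{enumerate}
\item A smooth irreducible complex projective variety $\Pi$ of dimension at least two, with a very ample divisor $A$.
\item Rational functions $\xi_1,\dots,\xi_r$ on $\Pi$ that are algebraically independent over $\QQ$.
\item Locally free subsheaves $\sh H_i\subseteq\sh O^N$ whose generic fibers are the column spaces of $\mat{H}_i(\xi)$.
\item A finite non-empty set of distinct prime divisors. Each carries a pair of users $\{i,j\}$ and a line $\vec{e}(z)\subseteq\CC^N$ depending rationally on its point $z$. For general $z$, this line lies in the images of both $\sh H_i|_z$ and $\sh H_j|_z$.
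\end{enumerate}
Its collision sheaf $\sh K\subseteq\sh O^N$ consists of the $\lambda$ with $\lambda^T\vec{e}=0$ along each of these divisors.
\end{definition}

\begin{lemma}
\label{Collide}
Suppose that $\sh K$ is semistable of degree $-J$, and that every $\sh H_i$ is semistable of slope $-\delta$. Then the family achieves
\begin{align}
\label{Rate}
\frac{2NJ}{J+N\delta}.
\end{align}
\end{lemma}
\begin{proof}
Use (F3) repeatedly to cut $\Pi$ down to a smooth irreducible curve $C$ on which all these sheaves are semistable. Take each hypersurface very general. Then the $\xi_k$ are defined on $C$, and none of the countably many functions $p(\xi)$, $0\neq p\in\QQ[\theta]$, vanishes identically on $C$. So properties 2) and 3) persist on $C$. We put $F=\CC(C)$.

Outside a set of codimension two, the union of the collision divisors is smooth and $\vec e$ is regular. The curve avoids this set and meets the divisors transversally at general points. Restriction multiplies $J$ and $\delta$ by a common factor, which does not affect \eqref{Rate}, and we keep their names. By choosing the hypersurface degrees sufficiently divisible, we make $\delta+J/N$ an integer.

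On $C$, there are thus $J$ distinct collision points $c$, each with a pair of users and a line spanned by a vector $\vec{e}_c$. The dual $\sh V=\sh K^*$ consists of the vector functions that are regular except for simple poles at the points $c$, with leading coefficient in $\CC\vec{e}_c$. It is semistable of slope $J/N$.

Choose an effective divisor $D$ of degree $\delta+J/N$. The bundles $\sh V(-D),\sh H_1,\dots,\sh H_K$ are semistable of the same slope $-\delta$, so their direct sum is semistable. By (F4), there is a bundle $\sh L$, of rank $l$ say, with
\begin{align}
\label{Vanish}
H^0(\sh V(-D)\otimes\sh L)=0,\qquad H^1(\sh H_i\otimes\sh L)=0.
\end{align}
Let $W$ be the space of rational sections of $\sh L$, and let $U=H^0(\sh V\otimes\sh L)\subseteq W^N$.

Fix a local coordinate at each collision point $c$ and a basis of $\sh L|_c$. We create one stream for each $c$ and each basis vector $b$. Its functional reads the component along $\vec{e}_c\otimes b$ of the coefficient of the pole at $c$.

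Let $i$ be one of the two users that collide at $c$. By \eqref{Vanish}, the map $H^0(\sh H_i\otimes\sh L(c))\to(\sh H_i\otimes\sh L)|_c$ is onto. So there is a rational section of $\sh H_i\otimes\sh L$ whose only pole is a simple one at $c$, with coefficient $\vec{e}_c\otimes b$ in $\CC^N\otimes\sh L|_c$. This section lies in $U$ and has the form $\mat{H}_iv$ with $v\in W^M$. We take $v$ as the precoder. Then \eqref{Align} holds.

Finally, let $V\subseteq F^N$ have dimension $\rho$, and let $\sh V'\subseteq\sh V$ be the subbundle with generic fiber $V$. Then $U\cap(V\otimes_FW)=H^0(\sh V'\otimes\sh L)$. By \eqref{Vanish}, restriction to $D$ is injective on this space. Its dimension is therefore at most $\rho\,l\deg D$, which is \eqref{Spread}. We have an $(lJ,l\deg D)$-scheme, and Lemma \ref{Convert} gives \eqref{Rate}.
\end{proof}

\subsection{The uniform linear array}
Let $N=\beta M$ with $1\leq\beta\leq K-1$, and let the angles be distinct. Put $x=\tan(\phi/2)$. The entries of $(1-\iota x)^{N-1}\vec{a}(\phi)$ are $(1+\iota x)^k(1-\iota x)^{N-1-k}$, which form a basis of the polynomials of degree less than $N$. Fixed invertible transformations at the nodes do not change the DoF. So we may replace $\vec{a}(\phi)$ by $(1,x,\dots,x^{N-1})^T$, and only the column space of $\mat{H}_i$ matters.

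Let $f_i(x)=\prod_{l}(x-x_{il})$, where $x_{il}=\tan(\phi_{il}/2)$. Let $\theta\in\mathbb{R}^{KM}$ list the lower coefficients of all $f_i$. Define row $k$ of $\mat{H}_i(\theta)$, $0\leq k<N$, as the coefficient vector of $x^k\bmod f_i$. This is a polynomial family with the required column spaces. The map from distinct angles to $\theta$ is a local diffeomorphism, so null sets pull back to null sets.

For the collision model, let $\mathsf{S}_n$ be the space of binary forms of degree $n$, with $\mathsf S_{-1}=0$. We view the relay's space $\CC^N$ as the dual of $\mathsf{S}_{N-1}$. A signature is then evaluation at a point of $\PP^1$. Take
\[
\Pi=\PP(\mathsf{S}_M)^K,\qquad A=\sh O(1,\dots,1),
\]
with points $(f_1,\dots,f_K)$, and let $\xi$ be the affine coordinates corresponding to $\theta$. Let $\sh H_i$ be the annihilator of $f_i\mathsf{S}_{N-1-M}$.

The collision divisor of $\{i,j\}$ is the irreducible resultant hypersurface, on which $f_i$ and $f_j$ have a common root. The line $\vec e$ is evaluation at this root. Thus $\sh K$ is the sheaf of forms of degree $N-1$ that vanish at the common root whenever two users collide.

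Let $\ell_i$ be a general line in the $i$th factor of $\Pi$, with the other factors fixed at general points. The class $A^{\dim\Pi-1}$ is a positive multiple of $\sum_i\ell_i$. Since \eqref{Rate} is invariant under scaling, we measure the degree of a sheaf as the sum of its degrees on the $\ell_i$.

\begin{lemma}
\label{Stable}
Each $\sh H_i$ is semistable of slope $-(\beta-1)$, and $\sh K$ is semistable of degree $-K(K-1)M$.
\end{lemma}
\begin{proof}
On $\ell_i$, write $f_i=\tau_0g_0+\tau_1g_1$ with coprime $g_0,g_1\in\mathsf{S}_M$. Every form in $\mathsf{S}_{N-1}$ has a unique expansion
\[
\sum_{k=0}^{\beta-1}p_k\,g_0^kg_1^{\beta-1-k},\qquad p_k\in\mathsf{S}_{M-1}.
\]
Indeed, if such a sum is zero, then $g_0$ divides $p_0$. So $p_0=0$, and inductively all $p_k=0$. The dimensions agree, which gives existence.

In this expansion, reduction modulo $f_i$ is the substitution $(g_0,g_1)\mapsto(\tau_1,-\tau_0)$. Hence $\sh H_i^*|_{\ell_i}\cong\sh O(\beta-1)^M$. On the other lines, $\sh H_i$ is trivial. A subsheaf of $\sh H_i$ of rank $q$ therefore has degree at most $-q(\beta-1)$, with equality for $\sh H_i$ itself. This proves the first claim.

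The forms $f_j$, $j\neq i$, have $(K-1)M$ distinct roots. Each root $x$ gives one collision on $\ell_i$, at
\begin{align}
\label{Subst}
(\tau_0:\tau_1)=(g_1(x):-g_0(x)).
\end{align}
These points are distinct for a general line, so $\deg\sh K=-K(K-1)M$. The slope of $\sh K$ is $-K(K-1)/\beta$.

Let $\sh W\subseteq\sh K$ have rank $q$, and let $\rho_i$ be the generic rank of the map $\sh W\to\sh H_i^*$. A non-zero form of degree $\beta M-1$ cannot be divisible by $\beta$ pairwise coprime forms of degree $M$. So any $\beta$ of the $\rho_i$ add up to at least $q$, and
\begin{align}
\label{Rho}
\sum_{i=1}^K\rho_i\geq Kq/\beta.
\end{align}

Write $\sh W|_{\ell_i}=\bigoplus_{k=1}^q\sh O(-t_k)$. A summand $\sh O(-t)$ is given by a non-zero form $\lambda(x,\tau)$ of degree $N-1$ in $x$ and degree $t$ in $\tau$. Substituting \eqref{Subst} gives a form in $x$ of degree $N-1+Mt$, which vanishes at the $(K-1)M$ roots above. There are two cases.
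\begin{itemize}
\item The substituted form is non-zero. Then $\beta M-1+Mt\geq(K-1)M$. Since $t$ is an integer, $t\geq K-\beta$.
\item The substituted form is zero. Then $t\geq1$, because for $t=0$ the substitution does not change $\lambda$. Moreover, for general $\tau$, $\lambda$ vanishes at the $M$ distinct roots of $f_i$. So this summand maps to zero in $\sh H_i^*$.
\end{itemize}
At least $\rho_i$ summands belong to the first case. As $K-\beta\geq1$, we get $\sum_kt_k\geq q+(K-\beta-1)\rho_i$. Summing over $i$ and using \eqref{Rho},
\[
-\deg\sh W\geq Kq+(K-\beta-1)\frac{Kq}{\beta}=q\,\frac{K(K-1)}{\beta}.
\]
Hence $\sh K$ is semistable.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{Main}
Let $K\geq3$ and $N=\beta M$ with an integer $1\leq\beta\leq K$. For almost all angles and all invertible gain matrices, the array Y-channel \eqref{Array} has
\[
d_\Sigma=\frac{2NK(K-1)}{K(K-1)+\beta(\beta-1)}.
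\]
\end{theorem}
\begin{proof}
Any $N$ signatures with distinct angles are independent, so Theorem \ref{OB} gives the converse. For $\beta=K$, the value is $KM$ and is achieved by zero-forcing. For $\beta\leq K-1$, Lemma \ref{Stable} allows us to apply Lemma \ref{Collide} with $J=K(K-1)M$ and $\delta=\beta-1$. Then \eqref{Rate} equals $d^\star$.
\end{proof}

\subsection{Unstructured channels}
Now let the entries of $\mat{H}_i$ and $\mat{G}_i$ be arbitrary complex numbers. The signatures no longer lie on a curve of degree $N-1$, so we draw a curve of higher degree through them. As before, the uplink and the downlink each avoid a null set.

\begin{theorem}
\label{Generic}
Let $N\geq\max\{3,M\}$. Let $s\geq2$ be the smallest integer with $\binom{s+N-1}{N-1}\geq KM+N-2$, and put $\nu=s^{N-2}$. If $(K-1)M\geq N\nu$, then for almost all channel matrices
\[
d_\Sigma\geq\frac{2NK(K-1)M^2}{K(K-1)M^2+N\nu}.
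\]
For fixed $M$ and $N$, the condition holds for all large $K$, and $2N-d_\Sigma=O(K^{-1-1/(N-1)})$.
\end{theorem}
\begin{proof}
Take a smooth complete intersection curve of $N-2$ forms of degree $s$ in $\PP^{N-1}$. The forms of degree $s$ that vanish on it are exactly the span of these. By the choice of $s$, some $KM$ points of the curve impose independent conditions on forms of degree $s$.

When these points are perturbed, the space of forms through them varies continuously. So every nearby tuple also lies on a smooth complete intersection. We choose a nearby tuple whose affine coordinates are algebraically independent over $\QQ$. It lies on a smooth irreducible curve $\Gamma$ of degree $\nu$, which spans $\PP^{N-1}$.

Let $\Pi=\Gamma^{KM}$, with one point $z_a$ for each user antenna $a$, and let $A$ be the sum of the pulled-back hyperplane classes. The parameters $\theta$ are the real and imaginary parts of the channel entries. To define $\xi$, let the column $\vec{h}_a$ be a constant $\gamma_a$ times the coordinate vector of $z_a$ with first entry $1$. Replace its real and imaginary parts by
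\[
(\vec{h}_a+\boldsymbol\eta_a)/2\quad\text{and}\quad(\vec{h}_a-\boldsymbol\eta_a)/(2\iota),
\]
where $\boldsymbol\eta_a\in\CC^N$ is constant. Choose all these constants algebraically independent over the field generated by the coordinates of the chosen tuple. The values of $\xi$ at this tuple are then algebraically independent over $\QQ$, and hence so are the functions $\xi$.

Let $\sh H_i$ be the direct sum of the tautological line bundles of the $M$ antennas of user $i$. It embeds in $\sh O^N$ as a sheaf because $M\leq N$. The collision divisors are $\{z_a=z_b\}$ for antennas of different users, and $\vec e$ is the common line.

The class $A^{KM-1}$ is numerically a positive multiple of $\sum_a\Gamma_a$, where on $\Gamma_a$ only $z_a$ moves. We measure degrees on this sum. Each $\sh H_i$ is a sum of line bundles of degree $-\nu$, so it is semistable with $\delta=\nu$. A general $\Gamma_a$ has $\kappa=(K-1)M$ collisions, so $J=KM\kappa$.

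Suppose that $\sh K$ is not semistable, and let $\sh W$ be its maximal destabilizing subsheaf, of rank $0<q<N$. This subsheaf is unique \cite{HL}. It is therefore invariant under all permutations of the antennas that preserve their partition into users. The points $z_a$ generically span $\CC^N$, so evaluation at $z_a$ is non-zero on $\sh W$ for some $a$. By symmetry, this holds for every $a$.

On a general $\Gamma_a$, the image of this evaluation is a non-zero subsheaf of $\sh O_\Gamma(1)$ that vanishes at $\kappa$ points. It has degree at most $\nu-\kappa$. The kernel lies in a trivial bundle and has degree at most zero. Since $\kappa\geq N\nu$,
\[
\deg\sh W\leq-KM(\kappa-\nu)\leq-\frac{N-1}{N}J\leq-\frac qNJ.
\]
This is a contradiction. Lemma \ref{Collide} now gives the bound. The last statement follows from $\nu=O(K^{(N-2)/(N-1)})$.
\end{proof}

For example, $K=14$, $M=1$ and $N=3$ give $\nu=4$ and $5.62<d_\Sigma<5.81$. Time sharing between pairings gives at most $5.25$ by \cite[Theorem 2]{LT2}.

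Notice that for $M=1$, no other collision model improves the exponent in Theorem \ref{Generic}. Evaluate $K$ distinct monomials of degree $s$ at the $K$ signatures and take the determinant. On the curve $C$ of Lemma \ref{Collide}, this is a section of a line bundle of degree $Ks\delta$. It is non-zero by algebraic independence, and it vanishes at every collision. Hence $J\leq Ks\delta$. Closing the gap for unstructured channels thus needs a different scheme or a stronger converse.

\section{Summary}
\label{Summary}
We determined the sum DoF of the $K$-user Y-channel with a uniform linear array at the relay, for almost all angles, when each user has $M$ antennas and $M$ paths and $M$ divides $N$. The genie-aided bound is tight for every integer ratio $N/M\leq K$. The data of each pair of users is carried by poles at their collisions, and the interference of all pairs shares one space. A semistability argument shows that the received signal fills all relay antennas evenly. For almost all unstructured channels with fixed $M$ and $N\geq\max\{3,M\}$, the same construction comes within $O(K^{-1-1/(N-1)})$ of $2N$ DoF. The exact DoF of unstructured channels, and of arrays for which $M$ does not divide $N$, are not determined here.

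\begin{thebibliography}{99}
\bibitem{LeeLimChun} N. Lee, J.-B. Lim, and J. Chun, ``Degrees of freedom of the MIMO Y channel: Signal space alignment for network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
\bibitem{CS11} A. Chaaban and A. Sezgin, ``The capacity region of the linear shift deterministic Y-channel,'' arXiv:1106.3402, 2011.
\bibitem{CS13} A. Chaaban and A. Sezgin, ``The approximate capacity region of the Gaussian Y-channel,'' arXiv:1310.1732, 2013.
\bibitem{COS} A. Chaaban, K. Ochs, and A. Sezgin, ``The degrees of freedom of the MIMO Y-channel,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{Wang} C. Wang, ``Beyond one-way communication: Degrees of freedom of multi-way relay MIMO interference networks,'' arXiv:1401.5582, 2014.
\bibitem{LeeLeeLee} K. Lee, N. Lee, and I. Lee, ``Achievable degrees of freedom on $K$-user Y channels,'' \emph{IEEE Trans. Wireless Commun.}, vol. 11, no. 3, 2012.
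\bibitem{WangYuan} R. Wang and X. Yuan, ``MIMO multiway relaying with pairwise data exchange: A degrees of freedom perspective,'' arXiv:1401.7229, 2014.
\bibitem{LT1} K. Liu and M. Tao, ``A new DoF upper bound and its achievability for $K$-user MIMO Y channels,'' arXiv:1409.8061, 2014.
\bibitem{LT2} K. Liu and M. Tao, ``Generalized signal alignment: On the achievable DoF for multi-user MIMO two-way relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015, arXiv:1405.0718.
\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 8, 2008.
\bibitem{MOMK} A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 8, 2014.
\bibitem{NW} U. Niesen and P. Whiting, ``The degrees of freedom of compute-and-forward,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 8, 2012.
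\bibitem{JSJ} Z. Jia, H. Sun, and S. A. Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 9, 2019.
\bibitem{IQS} G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, ``Non-commutative Edmonds' problem and matrix semi-invariants,'' \emph{Comput. Complexity}, vol. 26, 2017.
\bibitem{DM} H. Derksen and V. Makam, ``Polynomial degree bounds for matrix semi-invariants,'' \emph{Adv. Math.}, vol. 310, 2017.
\bibitem{KM} D. Y. Kleinbock and G. A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol. 148, 1998.
\bibitem{MR} V. B. Mehta and A. Ramanathan, ``Semistable sheaves on projective varieties and their restriction to curves,'' \emph{Math. Ann.}, vol. 258, 1982.
\bibitem{HL} D. Huybrechts and M. Lehn, \emph{The Geometry of Moduli Spaces of Sheaves}, 2nd ed. Cambridge University Press, 2010.
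\bibitem{Faltings} G. Faltings, ``Stable $G$-bundles and projective connections,'' \emph{J. Algebraic Geom.}, vol. 2, 1993.
\bibitem{Seshadri} C. S. Seshadri, ``Vector bundles on curves,'' \emph{Contemp. Math.}, vol. 153, 1993.
\end{thebibliography}

\end{document}
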